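\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\en}{\mathrm{e}}
\newcommand{\wk}{\mathrm{w}}
\DeclareMathOperator{\tr}{tr}

\title{Stiffness-independent convergence and sharp error bounds for kinetic Langevin samplers with exact harmonic integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kinetic Langevin samplers which integrate the quadratic part of the potential exactly and apply a convex remainder through velocity kicks. Schuh proved Wasserstein contraction and error bounds for them, with a step size limited by the largest eigenvalue of the quadratic part. We remove this limitation and bound the bias for an arbitrary spectrum, assuming only that the remainder has a Lipschitz gradient. The order of the bias is $2$ when all frequencies are resolved. Uniformly in the stiffness, it is $3/2$ on average over step sizes and $1$ in the worst case. Omitting the kick on unresolved modes restores order $2$ for every spectrum. The dimension is replaced by an effective number of resolved modes, and Gaussian examples show that the three uniform bounds are optimal.
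\end{abstract}

\section{Introduction}

The kinetic Langevin dynamics with friction $\gamma>0$, driven by a Brownian motion $B$ in $\R^d$, is
\begin{align}\label{eq:LD}
\rmd X_t=V_t\,\rmd t,\qquad \rmd V_t=-(\nabla U(X_t)+\gamma V_t)\,\rmd t+\sqrt{2\gamma}\,\rmd B_t .
\end{align}
It preserves $\mu\propto\exp(-U(x)-|v|^2/2)$, and its discretizations serve to sample the position marginal $\mu^x$. We are interested in potentials
\begin{align}\label{eq:U}
U(x)=\tfrac12\,x\cdot Kx+G(x),
\end{align}
where the spectrum of $K$ lies in $[\kappa,L_K]$, and $G$ is convex with $L_G$-Lipschitz gradient. For Gaussian smoothness priors and discretized path measures, $L_K$ diverges as the model is refined, while $\kappa$ and $L_G$ stay fixed.

Schuh \cite{Sc26} analysed the samplers $\cP\cG$ and $\cP\cG\cP$, which alternate the exact solution $\cG$ of the linear equation with kicks $\cP$ by $\nabla G$. For $L_G\le\gamma^2/2$ and a step size $h$ of order at most $\min(1/\gamma,\gamma/L_K)$, that paper proves contraction at a rate of order $\min(\gamma,\kappa/\gamma)$. It bounds the bias by $\mathcal O(h\sqrt d)$ for $\cP\cG$ and, if $\nabla^3G$ is bounded, by $\mathcal O(h^2d)$ for $\cP\cG\cP$. The constants grow with $L_K$. So the guarantees degenerate with the stiffness, although the stiff part is solved exactly. We determine how much of this degeneration is real.

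\paragraph{Overview of the literature}
Wasserstein bounds for discretizations of \eqref{eq:LD} with strongly convex $U$ are developed in \cite{CCBJ18,DR20,LPW24,Mo21,SZ21}. Second-order bias bounds there rely on third derivatives, see also \cite{PW24}. Pedrotti and Whalley \cite{PeW26} used a corrector to exploit cancellations at stationarity for the overdamped Euler scheme. Chen, Chewi, Lu and Zhang \cite{CCLZ26} then proved a bias of order $h^2\sqrt d$ for the underdamped exponential midpoint method with only a Lipschitz gradient. This is the strongest comparable estimate that we know. All these results require a step size which resolves the largest curvature of $U$.

In numerical analysis, the splitting above is known as the impulse method. Its resonances, and the use of filters against them, are classical for deterministic oscillators \cite{GSS98}, \cite[Chapter XIII]{HLW06}. Tao, Owhadi and Marsden \cite{TOM10} formulated both stochastic schemes. For $\cP\cG$ they obtained a position error $\mathcal O(h^{1/2})$ on finite time intervals, uniformly in the stiffness. Instabilities of exact harmonic steps motivated the Cayley modifications in \cite{BR17,KRBM20}, which are analysed on linear models. For damped wave equations, \cite{LBG23} gives weak error estimates for the invariant measure when the nonlinearity is regular and has a small Lipschitz constant.

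\paragraph{Main contribution}
Let $N_h=\tr(I+h^2K)^{-1}$, so that $N_h\le\min(d,h^{-2}\tr K^{-1})$.
\begin{itemize}
\item Both samplers contract whenever $hL_G<\gamma\tanh(\gamma h)$. Neither this condition nor the rate involves $L_K$ (Theorem~\ref{thm:conv}).
\item We bound the bias through an explicit resonance weight for each eigenvalue of $K$, without third derivatives (Theorem~\ref{thm:bias}). For fixed $\kappa$ and $L_G$, the position bias of both samplers is at most of the following order (Theorem~\ref{thm:orders}).
\begin{center}
\begin{tabular}{ll}
original schemes, $h\sqrt{L_K}\le\pi$ & $h^2\sqrt{N_h}$\\
original schemes, any $K$, averaged over $h$ & $h^{3/2}\sqrt{N_h}$\\
original schemes, any $K$ & $h\sqrt{N_h}$\\
no kick on frequencies above $\pi/h$, any $K$ & $h^2\sqrt{N_h}$
\end{tabular}
\end{center}
\item The last three bounds are attained by centred Gaussian targets (Theorem~\ref{thm:lower}). The last one yields complexity bounds which are free of $L_K$, and also of $d$ if $\tr K^{-1}$ is bounded (Theorem~\ref{thm:complex}).
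\end{itemize}

From \cite{CCLZ26} we take the idea of estimating the conditional mean of the local error in a negative Sobolev norm and turning this into a transport bound. To make it work at arbitrary stiffness we need three further ingredients. They are contraction in a norm which discounts fast velocities, an explicit corrector which captures the resonances, and an estimate of the generator in the dual norm with a constant independent of $K$.

\paragraph{Outline of the paper}
Section~\ref{sec:frame} defines the schemes. Sections~\ref{sec:conv} and~\ref{sec:compl} state the results on contraction and on accuracy, and Section~\ref{sec:proofs} proves them. The appendices contain two auxiliary lemmas.

\section{Framework and splitting schemes}\label{sec:frame}

\subsection{Assumptions on the potential}

The following is in force throughout.

\begin{assumption}\label{ass}
The potential has the form \eqref{eq:U}. The matrix $K$ is symmetric with eigenvalues $k_1,\dots,k_d\ge\kappa>0$. The function $G$ is convex and differentiable, and $\nabla G$ is $L_G$-Lipschitz for some $L_G>0$.
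\end{assumption}

We put $L_K=\max_jk_j$ and use coordinates in an orthonormal eigenbasis of $K$. The Hessian of $G$ exists almost everywhere. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, where matrices carry the Frobenius norm $|\cdot|_F$. The letter $C$ denotes absolute constants.

\subsection{Splitting schemes}

For $z=(x,v)\in\R^{2d}$ and $f\in\R^d$ set
\[
z^x=x,\qquad \iota f=(0,f),\qquad A=\begin{pmatrix}0&I\\-K&-\gamma I\end{pmatrix}.
\]
Mode $j$ is called \emph{slow} if $h^2k_j\le\pi^2$, and \emph{fast} otherwise. Let $\Pi$ be the orthogonal projection onto the slow modes. A \emph{filter} is a matrix $\Psi=\psi(K)$ with $0\le\psi\le1$ and $\psi(k)=1$ for $k\le\max(\gamma^2,\pi^2/h^2)$. Define
\[
\cP_t(z)=z-t\,\iota\Psi\nabla G(x),\qquad
\cG(z)=e^{hA}z+\Xi,\qquad \Xi=\sqrt{2\gamma}\int_0^he^{(h-s)A}\iota\,\rmd B_s,
\]
with an independent copy of $\Xi$ in each step. The $\cP\cG$-sampler iterates $\cP_h\circ\cG$, and the $\cP\cG\cP$-sampler iterates $\cP_{h/2}\circ\cG\circ\cP_{h/2}$. Each needs one new gradient per step.

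The choice $\Psi=I$ gives the schemes of \cite{Sc26}. The choice $\Psi=\Pi$, which is a filter if $\gamma h\le\pi$, gives the \emph{truncated} schemes. In these, the fast modes receive no kick, but they are still simulated and still enter the argument of $\nabla G$.

\section{Convergence results}\label{sec:conv}

We use an energy norm and a weaker norm,
\[
|z|_\en^2=|x|^2+\gamma^{-2}(x\cdot Kx+|v|^2),\qquad
|z|_\wk^2=|x|^2+v\cdot(\gamma^2I+K)^{-1}v .
\]
The first is equivalent, with absolute constants, to the twisted distance used in \cite{Sc26}. The second is a variant of the scaled energy norm in \cite{TOM10}. Their $L^2$-Wasserstein distances are $\cW_\en$ and $\cW_\wk$. Both dominate the Euclidean distance $\cW_2$ between the position marginals. All probability measures below have finite second moments.

\begin{theorem}[Contraction at arbitrary stiffness]\label{thm:conv}
Let $\Psi$ be a filter and suppose that
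\begin{align}\label{eq:cond}
hL_G<\gamma\tanh(\gamma h).
\end{align}
Put
\[
\theta=\frac{2hL_G}{(\gamma+hL_G)(1-e^{-2\gamma h})}<1,\qquad
\varrho=\Big(1+2(1-\theta)\frac{\gamma h\kappa}{3\kappa+\gamma^2}\Big)^{-1/2}.
\]
Let $\nu_n,\eta_n$ be the laws after $n$ steps of either sampler, started from $\nu_0,\eta_0$. Then
\[
\cW(\nu_n,\eta_n)\le36\,\varrho^n\,\cW(\nu_0,\eta_0)\qquad\text{for }\cW\in\{\cW_\en,\cW_\wk\}.
\]
The $\cP\cG$- and $\cP\cG\cP$-samplers have unique invariant measures $\mu_h$ and $\tilde\mu_h$, with a common position marginal $\mu_h^x$. If
\begin{align}\label{eq:cond2}
L_G\le\gamma^2/2\qquad\text{and}\qquad\gamma h\le1,
\end{align}
then \eqref{eq:cond} holds and $\varrho\le e^{-ch}$, where
\begin{align}\label{eq:c}
c=\frac{\gamma\kappa}{6(3\kappa+\gamma^2)} .
\end{align}
\end{theorem}
\begin{proof}See Section~\ref{sec:pconv}.\end{proof}

\begin{remark}
The rate \eqref{eq:c} is at least a quarter of the rate $\min(\gamma/8,\kappa/(4\gamma))$ in \cite{Sc26}. As $h\to0$, condition \eqref{eq:cond} becomes $L_G<\gamma^2$.

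For $\gamma h\ge1$, condition \eqref{eq:cond} is optimal up to a constant among conditions which do not involve $K$. Indeed, let $d=1$, $G=L_Gx^2/2$ and $K\to0$. The linear part of a step has determinant $\eta=e^{-\gamma h}$ and limiting trace $1+\eta-hL_G(1-\eta)/\gamma$. It has an eigenvalue below $-1$ if $hL_G>2\gamma\coth(\gamma h/2)$.
\end{remark}

\section{Complexity analysis}\label{sec:compl}

The influence of the spectrum on the bias is described by the matrix $R=r(K)$, where
\begin{align}\label{eq:r}
r(k)=\begin{cases}1,&h^2k\le\pi^2,\\[1mm]
\dfrac1{h^2k}+\dfrac{\psi(k)}{h\sqrt k\,\big(\gamma h+|\sin(h\sqrt k/2)|\big)},&h^2k>\pi^2 .\end{cases}
\end{align}
This weight is large only for kicked modes with $h\sqrt k$ close to a nonzero multiple of $2\pi$.

\begin{theorem}[Accuracy for an arbitrary spectrum]\label{thm:bias}
Let $\Psi$ be a filter and assume \eqref{eq:cond2}. Then
\[
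\cW_2(\mu^x,\mu_h^x)\le\cW_\wk(\mu,\tilde\mu_h)\le C\,\frac{h^2}{c}\Big(\gamma\|R\nabla G\|_\mu+\|R\nabla^2G\|_\mu\Big).
\]
Moreover, $\cW_\wk(\mu,\mu_h)\le C\,\cW_\wk(\mu,\tilde\mu_h)+h\|\nabla G\|_\mu/(2\gamma)$.
\end{theorem}
\begin{proof}See Section~\ref{sec:pcompl}.\end{proof}

\begin{remark}[Comparison with \cite{Sc26}]
Under the hypotheses of the $\cP\cG\cP$ accuracy theorem in \cite{Sc26}, all modes are slow and $\|\nabla G\|_\mu\le L_G\sqrt{d/\kappa}$. Since $|z|_\en^2\le(1+L_K/\gamma^2)|z|_\wk^2$, Theorem~\ref{thm:bias} gives
\[
\cW_\en(\mu,\tilde\mu_h)\le C\,\frac{h^2}{c}L_G\sqrt d\,\sqrt{\frac{L_K}{\gamma^2}+\frac{\gamma^2}{\kappa}+\frac{L_K}{\kappa}} .
\]
This is the bound of \cite{Sc26} without its third-derivative term of order $h^2d$, and without the term $L_K^2/(\kappa\gamma^2)$ under the root. For positions, $L_K$ disappears altogether, and $\cP\cG$ is of second order as well.
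\end{remark}

For explicit rates we assume
\begin{align}\label{eq:norm}
\nabla G(0)=0,\qquad Q:=L_G/\kappa\ge1,\qquad\gamma=\sqrt{2L_G},\qquad\gamma h\le1 .
\end{align}
The first condition, also used in \cite{Sc26}, places the minimizer of $U$ at the origin. The second can be arranged by enlarging $L_G$.

\begin{theorem}[Uniform orders of accuracy]\label{thm:orders}
Assume \eqref{eq:norm} and put $\mathcal B(h)=\sqrt\kappa\,\cW_\wk(\mu,\tilde\mu_h)$.
\begin{enumerate}
\item[(a)] If $\Psi=\Pi$, then $\mathcal B(h)\le C(\gamma h)^2\sqrt{QN_h}$. This includes $\Psi=I$ when $h\sqrt{L_K}\le\pi$.
\item[(b)] If $\Psi=I$, then $\mathcal B(h)\le C\gamma h\sqrt{QN_h}$.
\item[(c)] If $\Psi=I$ and $\gamma h_0\le1$, then
$\big(\frac2{h_0}\int_{h_0/2}^{h_0}\mathcal B(h)^2\,\rmd h\big)^{1/2}\le C(\gamma h_0)^{3/2}\sqrt{QN_{h_0}}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:pcompl}.\end{proof}

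As $N_h\le d$, the next result shows that each of these bounds is attained up to a constant, already for the positions and for $Q=2$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\gamma=1$, $\kappa=1/4$ and $L_G=1/2$. There are absolute constants $a,h_1>0$ such that, for each $h_0\le h_1$, there are centred Gaussian targets satisfying Assumption~\ref{ass} with the following properties.
\begin{enumerate}
\item[(i)] In every even dimension $d$ there is a target such that, for $h=h_0$,
\[
\cW_2(\mu^x,\mu_h^x)\ge ah^2\sqrt d\ \text{ if }\Psi=\Pi,\qquad
\cW_2(\mu^x,\mu_h^x)\ge ah\sqrt d\ \text{ if }\Psi=I .
\]
\item[(ii)] In some dimension $d$ there is a target such that, for $\Psi=I$ and every $h\in[h_0/2,h_0]$,
\[
\cW_2(\mu^x,\mu_h^x)\ge ah_0^{3/2}\sqrt d .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:plower}.\end{proof}

\begin{theorem}[Complexity of the truncated sampler]\label{thm:complex}
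Assume \eqref{eq:norm}, let $\Psi=\Pi$ and $\varepsilon\in(0,1]$. Let $m$ be any of the numbers
\[
(Qd)^{1/4}\varepsilon^{-1/2},\qquad Q\,(\kappa\tr K^{-1})^{1/2}\varepsilon^{-1},\qquad Q^{1/2}\varepsilon^{-2/3},
\]
the last being allowed if $k_j\ge\kappa j^2$ for all $j$. Choose $\gamma h=1/(C_0(1+m))$ with a sufficiently large absolute constant $C_0$. Then the $\cP\cG\cP$-sampler satisfies $\sqrt\kappa\,\cW_\wk(\nu_n,\mu)\le\varepsilon$ for
\[
n\ge CQ(1+m)\log\big(2+\sqrt\kappa\,\cW_\wk(\nu_0,\mu)/\varepsilon\big).
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:pcompl}.\end{proof}

\begin{remark}[Comparison with other samplers]
Up to the logarithm, the first choice costs $Q^{5/4}d^{1/4}\varepsilon^{-1/2}$ gradients. The bound in \cite{CCLZ26} has the same form with the full condition number $(L_K+L_G)/\kappa$ in place of $Q$. The other two choices do not involve $d$, and the third covers spectral approximations of a Brownian bridge prior.

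Other algorithms can avoid $L_K$ through the substitution $x\mapsto(K+L_GI)^{1/2}x$, which changes the dynamics. More elaborate algorithms also have a smaller power of $d$, see for instance \cite{CCLZ26b}. Our optimality statements concern the present schemes, and we make no claim about oracle complexity over all algorithms.
\end{remark}

\section{Proofs}\label{sec:proofs}

The substitution $(x,t)\mapsto(\gamma x,\gamma t)$ replaces $(\gamma,K,G,h)$ by $(1,K/\gamma^2,G(\cdot/\gamma),\gamma h)$. It multiplies both norms by $\gamma$ and preserves $\Psi$, $R$ and $N_h$. We therefore take $\gamma=1$ in all proofs, and write $L=L_G$.

\subsection{Proof of the convergence result}\label{sec:pconv}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $T(z)=e^{hA}\cP_h(z)$. We first show that $T$ is a contraction. For a single mode with eigenvalue $k$ put
\[
\Phi_k(x,v)=(x+v)^2+v^2+2kx^2,\qquad\cE_k(x,v)=kx^2+v^2 .
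\]
Forms of this type are used in \cite{DR20,Sc26}. As in \cite{Sc26}, we pay for the kick with the dissipation of the harmonic step. Define
\begin{align}\label{eq:twist}
\|z\|^2=\sum_jw_j\Phi_{k_j}(x_j,v_j),
\end{align}
where either $w_j=1$ for all $j$, or $w_j=(1+k_j)^{-1}$ for all $j$. The ratio of $\Phi_k$ to $(1+k)x^2+v^2$ lies in $[1/3,3]$. Hence $\|\cdot\|$ is within a factor $\sqrt3$ of $|\cdot|_\en$ in the first case, and of $|\cdot|_\wk$ in the second.

\emph{Harmonic step.} Along $\dot x=v$, $\dot v=-kx-v$ we have
\begin{align}\label{eq:diss}
\dot\Phi_k=-2\cE_k,\qquad\dot\cE_k=-2v^2\ge-2\cE_k .
\end{align}
Moreover $\Phi_k\le\Lambda\cE_k$ with $\Lambda=3+1/\kappa$, since $(3+1/k)\cE_k-\Phi_k=(\sqrt kx-v/\sqrt k)^2+v^2$. Suppose that the flow carries $y_+\in\R^2$ to $y'$ in time $h$. By \eqref{eq:diss}, the loss $\Phi_k(y_+)-\Phi_k(y')=2\int_0^h\cE_k\,\rmd t$ is at least $(1-e^{-2h})\cE_k(y_+)$. As $\Phi_k$ decreases, the loss is also at least $2h\Phi_k(y')/\Lambda$.

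Condition \eqref{eq:cond} is equivalent to $\theta<1$. Combining the two bounds with weights $\theta$ and $1-\theta$ gives
\begin{align}\label{eq:Gstep}
\varrho^{-2}\Phi_k(y')\le\Phi_k(y_+)-\beta\cE_k(y_+),\qquad\beta=\frac{2hL}{1+hL}\ge hL .
\end{align}

\emph{Kick.} Let $y=(x,v)$ and $y_+=(x,v_+)$, where $v_+=v-h\psi u$, $u\in\R$ and $\psi=\psi(k)$. Then
\[
\Phi_k(y_+)-\Phi_k(y)=-2h\psi ux-4h\psi uv_+-2h^2\psi^2u^2 .
\]
We use $-4h\psi uv_+-\beta v_+^2\le4h^2\psi^2u^2/\beta$ and $h^2(4/\beta-2)=2h/L$. Let $w$ be the weight of the mode and $\alpha=1-w\psi\in[0,1]$. Since $\psi^2\le\psi$,
\begin{align}
w\big[\Phi_k(y_+)-\beta\cE_k(y_+)-\Phi_k(y)\big]
&\le-2h(1-\alpha)(ux-u^2/L)-hLwkx^2\nonumber\\
&\le-2h(ux-u^2/L)+hL(\alpha/2-wk)x^2 ,\label{eq:Pstep}
\end{align}
where the second line uses $ux-u^2/L\le Lx^2/4$.

We claim that $\alpha\le2wk$. If $\psi=1$, then $\alpha=1-w\le wk$ for both choices of $w$. If $\psi<1$, then $k\ge1$ and $2wk\ge1$. So the last term in \eqref{eq:Pstep} is nonpositive.

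\emph{Summation.} Given $z,\bar z\in\R^{2d}$, apply \eqref{eq:Gstep} and \eqref{eq:Pstep} to the components of $z-\bar z$ and of $u=\nabla G(x)-\nabla G(\bar x)$. The gradient of a convex $L$-smooth function satisfies $u\cdot(x-\bar x)\ge|u|^2/L$ \cite[Theorem 2.1.5]{Ne18}. Summing over the modes therefore gives
\begin{align}\label{eq:contr}
\|T(z)-T(\bar z)\|\le\varrho\|z-\bar z\| .
\end{align}

By synchronous coupling and Banach's fixed point theorem, the chain $z\mapsto\cG(\cP_h(z))=T(z)+\Xi$ contracts and has a unique invariant measure $\hat\mu_h$. The maps $\cP_t$ form a group, and the two samplers are $\cP_t\circ(\cG\circ\cP_h)\circ\cP_{-t}$ with $t=h$ and $t=h/2$. Their invariant measures are thus
\begin{align}\label{eq:conj}
\mu_h=(\cP_h)_\#\hat\mu_h,\qquad\tilde\mu_h=(\cP_{h/2})_\#\hat\mu_h ,
\end{align}
which have the same position marginal. We have $\|\iota f\|\le\sqrt2|f|$, $|x|\le\sqrt3\|z\|$ and $hL<1$. Hence $\cP_t$ is $(1+\sqrt6)$-Lipschitz for $|t|\le h$, and the prefactor is at most $3(1+\sqrt6)^2<36$.

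Finally, assume \eqref{eq:cond2}. From $h\coth h\le4/3$ we get
\[
\theta\le\frac{h+h\coth h}{h+2}\le\frac79 .
\]
With $s=4h/(9\Lambda)\le4/27$, it follows that $\log\varrho^{-2}\ge s/(1+s)\ge h/(3\Lambda)=2ch$.
\end{proof}

\subsection{Proofs of the complexity results}\label{sec:pcompl}

From now on $L\le1/2$ and $h\le1$, and $\|\cdot\|$ is the norm \eqref{eq:twist} with $w_j=(1+k_j)^{-1}$. For a random point $Z$ in phase space we write $\|Z\|_2=(\E\|Z\|^2)^{1/2}$.

The advantage of this norm is that $A\iota f=(f,-f)$ is bounded independently of $K$. Together with \eqref{eq:diss}, this gives, for $t\ge0$,
\begin{align}\label{eq:lin}
|z^x|\le C\|z\|,\quad\|\iota f\|+\|A\iota f\|\le C|f|,\quad\|e^{tA}\|\le1,\quad\|(e^{tA}-I)\iota f\|\le Ct|f| .
\end{align}
Two solutions $Z_t=(X_t,V_t)$ and $Z_t'$ of \eqref{eq:LD} with the same noise satisfy
\[
Z_t-Z_t'=e^{tA}(Z_0-Z_0')-\int_0^te^{(t-s)A}\iota\big(\nabla G(X_s)-\nabla G(X_s')\big)\rmd s .
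\]
By \eqref{eq:lin} and Gr\"onwall's inequality, for $t\le1$,
\begin{align}\label{eq:flow}
\|Z_t-Z_t'-e^{tA}(Z_0-Z_0')\|\le Ct\|Z_0-Z_0'\| .
\end{align}

Our corrector is the difference between the stationary responses of the scheme and of the diffusion to a constant force:
\[
\Gamma(t)=-A^{-1}\iota-h\,e^{tA}(I-e^{hA})^{-1}\iota\Psi,\qquad0\le t\le h .
\]
It satisfies
\begin{align}\label{eq:Gamma}
\Gamma'(t)=A\Gamma(t)+\iota,\qquad\Gamma(0)=\Gamma(h)-h\iota\Psi .
\end{align}

\begin{lemma}\label{lem:corr}
For $f\in\R^d$ and $0\le t\le h$,
\[
\|\Gamma(t)f-(t-h/2)\iota\Pi f\|+h\|\iota(\Psi-\Pi)f\|\le Ch^2|Rf|,\qquad\|\Gamma(t)f\|\le Ch|f| .
\]
\end{lemma}

\begin{proof}
The second bound follows from the first, because $r\le C/h$. All operators act mode by mode, so we may take $d=1$ and $K=k$.

Let the mode be slow, so that $\Psi=\Pi=1$. For $\tau\in[0,1]$ write
\[
\frac{e^{\tau\zeta}}{e^\zeta-1}-\frac1\zeta=\tau-\frac12+\zeta\varphi_\tau(\zeta).
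\]
The function $\varphi_\tau$ is holomorphic in $|\zeta|<2\pi$ and bounded on $|\zeta|=6$, uniformly in $\tau$. Its $n$th Taylor coefficient is thus at most $C6^{-n}$ in modulus. In the norm $|\cdot|_\wk$, the operator $hA$ is bounded by $h(\sqrt{1+k}+1)\le\sqrt{1+\pi^2}+1<5$. Hence $\|\varphi_\tau(hA)\|\le C$. The claim follows from \eqref{eq:lin} and
\[
\Gamma(t)=(t-h/2)\iota+h^2\varphi_{t/h}(hA)A\iota .
\]

Let the mode be fast, so that $\Pi=0$ and $k>\pi^2$. Put $\omega=\sqrt{k-1/4}$. In the coordinates $(\omega x,v+x/2)$, the map $e^{tA}$ is $e^{-t/2}$ times a rotation by the angle $\omega t$. The Euclidean norm of these coordinates is equivalent to $\sqrt k\,\|\cdot\|$, with absolute constants. Further,
\[
|1-e^{-h/2+ih\omega}|^2=(1-e^{-h/2})^2+4e^{-h/2}\sin^2(h\omega/2),\qquad|\omega-\sqrt k|\le1 .
\]
Therefore $\|(I-e^{hA})^{-1}\|\le C/(h+|\sin(h\sqrt k/2)|)$. Since $A^{-1}\iota f=(-f/k,0)$ and $\|\iota f\|\le C|f|/\sqrt k$, we obtain $\|\Gamma(t)f\|\le Ch^2r(k)|f|$. Likewise $h\|\iota\psi f\|\le Ch\psi|f|/\sqrt k\le Ch^2r(k)|f|$.
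\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
We first assume that $G$ is smooth and that its derivatives of order two and higher are bounded. Put
\[
M=\|R\nabla G\|_\mu+\|R\nabla^2G\|_\mu,\qquad\Theta(z)=z+\Gamma(h)\nabla G(x).
\]
By Lemma~\ref{lem:corr}, the map $\Theta-\mathrm{id}$ is $Ch$-Lipschitz, and
\begin{align}\label{eq:Thetax}
|\Theta(z)^x-x|\le Ch^2|R\nabla G(x)| .
\end{align}
Let $\delta$ be the $L^2$-Wasserstein distance for $\|\cdot\|$ between $\hat\mu_h$ and $\Theta_\#\mu$. Choose $Y\sim\hat\mu_h$ and $Z_0\sim\mu$ with $\|Y-\Theta(Z_0)\|_2=\delta$. Below, $\mathcal R_1,\mathcal R_2,\mathcal R_3$ denote random vectors with $\|\mathcal R_i\|_2\le Ch^3M$.

\emph{Step 1: the corrected local error.} Let $Z_t$ solve \eqref{eq:LD} from $Z_0$, and put $F_t=\nabla G(X_t)$. Then $\dot F_t=\nabla^2G(X_t)V_t$. As $V_t$ is standard normal and independent of $X_t$, we have $\E|R\dot F_t|^2=\|R\nabla^2G\|_\mu^2$. By \eqref{eq:Gamma}, the process $\hat Z_t=Z_t+\Gamma(t)F_t$ solves
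\[
\rmd\hat Z_t=A\hat Z_t\,\rmd t+\sqrt2\,\iota\,\rmd B_t+\Gamma(t)\dot F_t\,\rmd t,\qquad\hat Z_0=\Theta(Z_0)-h\iota\Psi F_0 .
\]
Since $\hat Z_h=\Theta(Z_h)$, this means that
\[
\Theta(Z_h)=e^{hA}\big(\Theta(Z_0)-h\iota\Psi F_0\big)+\Xi+\int_0^he^{(h-t)A}\Gamma(t)\dot F_t\,\rmd t .
\]
We make three replacements, each at a cost of at most $Ch^3M$ in $\|\cdot\|_2$. By \eqref{eq:Thetax}, the first term can be replaced by $T(\Theta(Z_0))$. By Lemma~\ref{lem:corr}, $\Gamma(t)$ can be replaced by $(t-h/2)\iota\Pi$. By \eqref{eq:lin} and $\Pi=\Pi R$, the factor $e^{(h-t)A}\iota$ can then be replaced by $e^{hA}\iota$. The result is
\begin{align}\label{eq:local}
\Theta(Z_h)=T(\Theta(Z_0))+\Xi+e^{hA}\iota\cT+\mathcal R_1,\qquad\cT=\int_0^h(t-h/2)\Pi\dot F_t\,\rmd t .
\end{align}

\emph{Step 2: removing the conditional mean.} Let $b(z)=\E[\cT\mid Z_0=z]$ and $\xi=-\iota b$. Note that $\|\Pi\nabla^2G\|_\mu\le M$. By Lemma~\ref{lem:trap}(i) and (iii), the field $\xi$ has $L^2(\mu)$ norm at most $Ch^2M$ and satisfies the hypotheses of Lemma~\ref{lem:transport} with $\ell=Ch$ and $\epsilon=Ch^3M$. By gluing couplings, we find $\tilde Z_0\sim\mu$ on the same probability space as $(Y,Z_0)$ such that
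\begin{align}\label{eq:rearr}
\|\tilde Z_0-Z_0\|_2\le Ch^2M,\qquad\|\tilde Z_0-Z_0+\iota b(Z_0)\|_2\le Ch^3M .
\end{align}
Take $B$ independent of $(Y,Z_0,\tilde Z_0)$, and let $\tilde Z_t$ solve \eqref{eq:LD} from $\tilde Z_0$ with the same noise as $Z_t$. From \eqref{eq:flow}, \eqref{eq:rearr} and the Lipschitz bound for $\Theta-\mathrm{id}$,
\begin{align}\label{eq:shift}
\Theta(\tilde Z_h)=\Theta(Z_h)-e^{hA}\iota b(Z_0)+\mathcal R_2 .
\end{align}

\emph{Step 3: closing the estimate.} The variable $Y'=T(Y)+\Xi$ has law $\hat\mu_h$, and $\tilde Z_h$ has law $\mu$. By \eqref{eq:local} and \eqref{eq:shift},
\[
Y'-\Theta(\tilde Z_h)=\big[T(Y)-T(\Theta(Z_0))\big]-e^{hA}\iota\big(\cT-b(Z_0)\big)+\mathcal R_3 .
\]
The middle term is centred given $(Y,Z_0)$, so it is orthogonal to the first. Using \eqref{eq:contr} and Lemma~\ref{lem:trap}(ii), we get
\[
\delta\le\big(e^{-2ch}\delta^2+Ch^5M^2\big)^{1/2}+Ch^3M .
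\]
If $\delta>h^2M$, the inequality $\sqrt{s^2+p}\le s+p/(2s)$ bounds the right side by $e^{-ch}\delta+Ch^3M$. As $c\le1$, in either case
\begin{align}\label{eq:delta}
\delta\le Ch^2M/c .
\end{align}
With $F=\nabla G(x)$ we have
\[
\cP_{h/2}(\Theta(z))-z=\Big(\Gamma(h)-\frac h2\iota\Pi\Big)F-\frac h2\iota(\Psi-\Pi)F-\frac h2\iota\Psi\big(\nabla G(\Theta(z)^x)-F\big).
\]
By Lemma~\ref{lem:corr} and \eqref{eq:Thetax}, this vector has norm at most $Ch^2|RF|$. Since $\cP_{h/2}$ is $C$-Lipschitz, \eqref{eq:conj} and \eqref{eq:delta} give
\[
\cW_\wk(\mu,\tilde\mu_h)\le C\delta+Ch^2M\le Ch^2M/c .
\]
The bound for $\mu_h$ follows from $\mu_h=(\cP_{h/2})_\#\tilde\mu_h$ and $|\cP_{h/2}(z)-z|_\wk\le h|F|/2$.

\emph{Step 4: general $G$.} Let $G_\sigma$ be the convolution of $G$ with $\mathcal N(0,\sigma^2I)$. It satisfies Assumption~\ref{ass} with the same $L$, and it has the regularity used above. As $\sigma\to0$, the functions $G_\sigma$ and $\nabla G_\sigma$ converge uniformly to $G$ and $\nabla G$, and $\nabla^2G_\sigma$ converges to $\nabla^2G$ boundedly almost everywhere. The density of the corresponding target with respect to $\mu$ tends to one uniformly. Hence the targets converge in $\cW_\wk$, and the quantities $M$ converge. By \eqref{eq:contr}, the invariant measures of the schemes for $G_\sigma$ and $G$ are within distance $Ch\sup|\nabla G_\sigma-\nabla G|/(1-\varrho)$. The estimates therefore pass to the limit.
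\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
Here $L=1/2$, $\kappa=1/(2Q)$ and $c\ge1/(30Q)$. So Theorem~\ref{thm:bias} gives
\begin{align}\label{eq:modes}
\mathcal B(h)^2\le CQh^4\sum_jr(k_j)^2\big(\|\partial_jG\|_\mu^2+1\big).
\end{align}
Integration by parts under $\mu$ gives $\E[x_j\partial_jU]=1$ and $\E(\partial_jU)^2=\E\,\partial_j^2U\le k_j+L$. Hence $\E x_j^2\ge1/(k_j+L)$ by the Cauchy--Schwarz inequality. Since $\nabla G(0)=0$,
\begin{align}\label{eq:force}
\|\nabla G\|_\mu^2\le L\,\E[x\cdot\nabla G]=L\sum_j(1-k_j\E x_j^2)\le L\sum_j\frac{L}{k_j+L}\le N_h .
\end{align}
By \eqref{eq:r}, we have $r(k)^2\le C(1+h^2k)^{-1}$ if $\Psi=\Pi$, and $r(k)^2\le Ch^{-2}(1+h^2k)^{-1}$ if $\Psi=I$. Inserting these bounds and \eqref{eq:force} into \eqref{eq:modes} proves (a) and (b).

For (c), let $h\in[h_0/2,h_0]$. If $h_0^2k\le\pi^2$, then $r(k)=1$. Otherwise
\[
r(k)^2\le\frac{C}{1+h_0^2k}\,\big(h_0+|\sin(h\sqrt k/2)|\big)^{-2},
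\]
and $h\sqrt k/2$ runs through an interval of length at least $\pi/4$. We have $\int_0^\pi(h_0+\sin t)^{-2}\rmd t\le\pi/h_0$. By periodicity, the average of $r(k)^2$ over $h$ is therefore at most $Ch_0^{-1}(1+h_0^2k)^{-1}$, for every $k$. Averaging \eqref{eq:modes} and using \eqref{eq:force} with $h_0$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
We have $N_h\le d$ and $N_h\le h^{-2}\tr K^{-1}=2Qh^{-2}\kappa\tr K^{-1}$. If $k_j\ge\kappa j^2$, then also $N_h\le\int_0^\infty(1+h^2\kappa t^2)^{-1}\rmd t\le C\sqrt Q/h$. In each case, Theorem~\ref{thm:orders}(a) gives $\mathcal B(h)\le\varepsilon/2$ if $C_0$ is large. By Theorem~\ref{thm:conv} and the triangle inequality,
\[
\sqrt\kappa\,\cW_\wk(\nu_n,\mu)\le36\,e^{-nh/(30Q)}\big(\sqrt\kappa\,\cW_\wk(\nu_0,\mu)+\varepsilon/2\big)+\varepsilon/2 .
\]
This is at most $\varepsilon$ for the stated values of $n$.
\end{proof}

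\subsection{Proof of the lower bounds}\label{sec:plower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with one slow and one nearly resonant mode. For $g\le1/10$, $h\le1$ and $\vartheta\in[1,2]$ let
\begin{align}\label{eq:block}
K=\mathrm{diag}\big(\tfrac14,\tfrac14+\omega^2\big),\qquad G(x)=\tfrac g2(x_1+x_2)^2,\qquad\omega=2\pi/h+\vartheta .
\end{align}
Then $6/h\le\omega\le9/h$. The determinant of $\nabla^2U$ lies in $[\omega^2/4,\omega^2/2]$, so
\begin{align}\label{eq:truecov}
2g\omega^{-2}\le-\int x_1x_2\,\rmd\mu\le4g\omega^{-2}.
\end{align}

Let $(X_n^1,X_n^2)_{n\in\mathbb Z}$ be the positions of the stationary chain $z\mapsto T(z)+\Xi$, and put $\Sigma=X^1+X^2$. Iterating the recursion gives
\begin{align}\label{eq:conv}
X^i=\bar X^i-g\,\psi(k_i)\,S_i*\Sigma,\qquad(S*\Sigma)_n=h\sum_{l\ge1}S(lh)\Sigma_{n-l},
\end{align}
with $S_1(t)=te^{-t/2}$ and $S_2(t)=\omega^{-1}e^{-t/2}\sin(\omega t)$. Here $\bar X^1$ and $\bar X^2$ are the stationary positions for $G=0$. They are independent and centred, and their covariance functions satisfy, for $t\ge0$,
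\[
c_1(t)=4(1+t/2)e^{-t/2},\qquad|c_2(t)|\le\omega^{-2}e^{-t/2}.
\]
We have $h\sum_lS_1(lh)\le4$ and $h\sum_l|S_2(lh)|\le2/\omega\le h$. Thus \eqref{eq:conv} gives $\|\Sigma_n\|_{L^2}\le3+5g\|\Sigma_n\|_{L^2}$, and so $\|\Sigma_n\|_{L^2}\le6$. Consequently
\begin{align}\label{eq:pert}
\|X_n^1-\bar X_n^1\|_{L^2}\le Cg,\qquad\|X_n^2\|_{L^2}\le Ch,\qquad\|\Sigma_n-\bar X_n^1\|_{L^2}\le C(g+h).
\end{align}
In particular, the second moments of $\mu_h^x$, like those of $\mu^x$, are bounded by $C$. An optimal coupling therefore gives
\begin{align}\label{eq:test}
\Big|\E[X_0^1X_0^2]-\int x_1x_2\,\rmd\mu\Big|\le C\,\cW_2(\mu^x,\mu_h^x).
\end{align}

\emph{The case $\Psi=I$.} By \eqref{eq:conv}, \eqref{eq:pert} and the independence of $\bar X^1$ and $\bar X^2$,
\begin{align*}
-\E[X_0^1X_0^2]&=g\,\E[(S_1*\Sigma)_0\bar X_0^2]+g\,\E[X_0^1(S_2*\Sigma)_0]\\
&=gh\sum_{l\ge1}S_2(lh)c_1(lh)+\mathcal O\big(gh(g+h)\big).
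\end{align*}
Since $\sin(\omega lh)=\sin(\vartheta lh)$, the expression $\omega h\sum_lS_2(lh)c_1(lh)$ is a Riemann sum, with error $\mathcal O(h)$, for
\[
\int_0^\infty4(1+t/2)e^{-t}\sin(\vartheta t)\,\rmd t=\frac{4\vartheta}{1+\vartheta^2}+\frac{4\vartheta}{(1+\vartheta^2)^2}\ge\frac85 .
\]
Fix $g$ and $h_1$ as sufficiently small absolute constants. For $h\le h_1$ we then have $-\E[X_0^1X_0^2]\ge gh/10$. By \eqref{eq:truecov} and \eqref{eq:test}, $\cW_2(\mu^x,\mu_h^x)\ge h/C$.

\emph{The case $\Psi=\Pi$.} Now $X^2=\bar X^2$. Let $\chi=\sup_n|\E[X_n^1\bar X_0^2]|$. Multiplying \eqref{eq:conv} for $i=1$ by $\bar X_0^2$ and taking expectations gives $\chi\le4g\chi+4g\omega^{-2}$, so $\chi\le7g\omega^{-2}$. At $n=0$ the same identity gives
\[
|\E[X_0^1X_0^2]|\le4g\chi+g\omega^{-2}h\sum_{l\ge1}lh\,e^{-lh}\le(1+28g)\,g\omega^{-2}.
\]
We may assume $g\le1/56$. Then \eqref{eq:truecov} and \eqref{eq:test} give $\cW_2(\mu^x,\mu_h^x)\ge h^2/C$.

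\emph{Products.} For a product of blocks \eqref{eq:block}, both $\mu^x$ and $\mu_h^x$ are product measures, and $\cW_2^2$ is additive over the blocks. Taking $d/2$ copies with $h=h_0$ and $\vartheta=1$ proves (i).

For (ii), take one block for each integer $\omega\in[2\pi/h_0,4\pi/h_0+2]$, so that $d\le C/h_0$. For every $h\in[h_0/2,h_0]$, some block has $\omega-2\pi/h\in[1,2]$. Hence $\cW_2(\mu^x,\mu_h^x)\ge h_0/C\ge ah_0^{3/2}\sqrt d$.
\end{proof}

\section{Discussion}

With friction of order $\sqrt{L_G}$, a stiff quadratic part does not affect the stability of the exact harmonic splitting. It can reduce the accuracy, by the mechanism seen in Section~\ref{sec:plower}: kicks from a slowly varying force arrive in phase with a fast oscillator and accumulate. The true displacement of such an oscillator by the force is only $\mathcal O(h^2)$, which explains why leaving out its kicks restores second order.

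We do not know the optimal dependence of the bias on $Q$. Smaller friction and nonconvex remainders are not covered by our results.

\appendix

\section{A transport lemma}

The following lemma plays the role of the transport interpolation in \cite{CCLZ26}. We derive it from the superposition principle \cite[Theorem 8.2.1]{AGS08}, in this special case. Let $W\in L^2(\mu)$ be a Borel vector field with $\int\nabla u\cdot W\,\rmd\mu=0$ for all $u\in C_c^\infty$. Then there is a random absolutely continuous curve $(\zeta_t)_{t\in[0,1]}$ with $\zeta_t\sim\mu$ for all $t$ and $\dot\zeta_t=W(\zeta_t)$ for almost every $t$.

\begin{lemma}\label{lem:transport}
Let $\|\cdot\|$ be a Hilbert norm on $\R^{2d}$ with dual norm $\|\cdot\|_*$. Let $\xi$ be an $\ell$-Lipschitz vector field, and put $s=(\int\|\xi\|^2\rmd\mu)^{1/2}$. Suppose that
\[
\Big|\int\nabla u\cdot\xi\,\rmd\mu\Big|\le\epsilon\Big(\int\|\nabla u\|_*^2\,\rmd\mu\Big)^{1/2}\qquad\text{for all }u\in C_c^\infty .
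\]
Then there are $Z,\tilde Z\sim\mu$ with $\|\tilde Z-Z\|_2\le s$ and $\|\tilde Z-Z-\xi(Z)\|_2\le\epsilon+\ell s$.
\end{lemma}

\begin{proof}
After a linear change of coordinates the norm is Euclidean. Let $\xi_0$ be the orthogonal projection of $\xi$ in $L^2(\mu)$ onto the closure of $\{\nabla u:u\in C_c^\infty\}$. Its norm is at most $\epsilon$. The field $W=\xi-\xi_0$ has norm at most $s$ and is orthogonal to these gradients. Let $\zeta$ be the curve given by the superposition principle. Then $\|\zeta_t-\zeta_0\|_2\le ts$ and
\[
\zeta_1-\zeta_0-\xi(\zeta_0)=\int_0^1\big(\xi(\zeta_t)-\xi(\zeta_0)-\xi_0(\zeta_t)\big)\rmd t .
\]
Minkowski's inequality gives the claim with $(Z,\tilde Z)=(\zeta_0,\zeta_1)$.
\end{proof}

\section{The trapezoidal rule at stationarity}

We keep the setting of Section~\ref{sec:pcompl}, and assume that $G$ is smooth with bounded derivatives of order two and higher. Integration by parts shows that $\cT$ in \eqref{eq:local} is a quadrature error:
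\begin{align}\label{eq:trap}
\cT=\Pi\Big(\frac h2(F_0+F_h)-\int_0^hF_t\,\rmd t\Big).
\end{align}
Recall that $b(z)=\E[\cT\mid Z_0=z]$, and set
\[
D=\|\Pi\nabla^2G\|_\mu,\qquad[u]^2=\|\nabla_xu\|_\mu^2+\|(I+K)^{1/2}\nabla_vu\|_\mu^2 .
\]
Up to absolute constants, $[u]^2$ equals $\int\|\nabla u\|_*^2\,\rmd\mu$.

\begin{lemma}\label{lem:trap}
Let $Z_0\sim\mu$. Then
\begin{enumerate}
\item[(i)] $\|b\|_\mu\le h^2D$ and $|b(z)-b(z')|\le Ch\|z-z'\|$;
\item[(ii)] $\E|\cT-b(Z_0)|^2\le Ch^5D^2$;
\item[(iii)] $|\int b\cdot\nabla_vu\,\rmd\mu|\le Ch^3D\,[u]$ for all $u\in C_c^\infty(\R^{2d})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_t$ and $\cL$ be the semigroup and the generator of \eqref{eq:LD}, and let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(\mu)$. The drift has bounded derivatives of all positive orders. So $P_t$ preserves the class of smooth functions with bounded derivatives of all positive orders, which justifies the differentiations and integrations by parts below. By \eqref{eq:lin} and \eqref{eq:flow}, the Jacobian $J_t=\partial Z_t/\partial Z_0$ satisfies
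\begin{align}\label{eq:jac}
\|J_t\|\le C,\qquad\|(J_t-I)\iota f\|\le Ct|f|,\qquad t\le1 .
\end{align}

(i) The first bound follows from $\E|\Pi\dot F_t|^2=D^2$. The second follows from \eqref{eq:trap}, \eqref{eq:lin} and \eqref{eq:flow}.

(ii) Let $\phi(z)=\Pi\nabla G(x)$. By \eqref{eq:jac}, the operator norm of $\partial X_t/\partial V_0$ is at most $Ct$. Hence $|\nabla_vP_t\phi|_F\le Ct\,P_t|\Pi\nabla^2G|_F$. It\^o's formula gives
\[
\phi(Z_t)-P_t\phi(Z_0)=\sqrt2\int_0^t\nabla_vP_{t-s}\phi(Z_s)\,\rmd B_s .
\]
By stationarity, the second moment of this variable is at most $Ct^3D^2$. Now use \eqref{eq:trap}.

(iii) Let $\Upsilon(z)=\Pi\nabla^2G(x)v$, let $H(x)$ be the symmetric part of $\Pi\nabla^2G(x)$, and put
\[
q(x,v)=v\cdot H(x)v-\tr H(x).
\]
Then $\|H\|_\mu\le D$, and Gaussian integration by parts gives $\langle\nabla_vf,\Upsilon\rangle=\langle f,q\rangle$. The main point is that
\begin{align}\label{eq:key}
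|\langle f,\cL q\rangle|\le CD\,[f]
\end{align}
for smooth scalar $f$ with bounded derivatives.

To prove \eqref{eq:key}, we sum over repeated indices. Write $\partial_i=\partial_{x_i}$, and let $\partial_i^*=-\partial_i+\partial_iU$ be its adjoint in $L^2(\mu^x)$. In terms of the Hermite polynomials $\mathrm{He}_{ijl}(v)=v_iv_jv_l-\delta_{ij}v_l-\delta_{il}v_j-\delta_{jl}v_i$,
\[
\cL q=(\partial_lH_{ij})\,\mathrm{He}_{ijl}-2(\partial_i^*H_{ij})\,v_j-2q .
\]
Let $f^{(n)}(x)$ be the average of the tensor $\nabla_v^nf(x,v)$ over $v\sim\mathcal N(0,I)$. Integrating by parts in $v$ and then in $x$ gives
\begin{align}\label{eq:pair}
\langle f,\cL q\rangle=\int H_{ij}\big(\partial_l^*f^{(3)}_{ijl}-2\partial_if^{(1)}_j-2f^{(2)}_{ij}\big)\rmd\mu^x .
\end{align}
Bessel's inequality for Hermite polynomials states that $|\E\nabla^n\varphi(v)|_F^2\le n!\,\E\varphi(v)^2$ for standard normal $v$. Applied to the first derivatives of $f$, it yields
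\begin{align*}
\|\nabla_xf^{(1)}\|_\mu^2&\le\|\nabla_xf\|_\mu^2,&\|f^{(2)}\|_\mu^2&\le\|\nabla_vf\|_\mu^2,\\
\|\nabla_xf^{(3)}\|_\mu^2&\le6\|\nabla_xf\|_\mu^2,&\sum_{i,j,l}(1+k_l)\|f^{(3)}_{ijl}\|_\mu^2&\le2\|(I+K)^{1/2}\nabla_vf\|_\mu^2 .
\end{align*}
For a vector field $a(x)$, the relation $\partial_m\partial_l^*=\partial_l^*\partial_m+\partial_l\partial_mU$ and the bound $\nabla^2U\preceq I+K$ give
\[
\|\partial_l^*a_l\|_\mu^2=\int\big(\partial_ma_l\,\partial_la_m+a\cdot\nabla^2U\,a\big)\rmd\mu^x\le\|\nabla a\|_\mu^2+\|(I+K)^{1/2}a\|_\mu^2 .
\]
Apply this to $a_l=f^{(3)}_{ijl}$ and sum over $i,j$. It follows that the matrix in parentheses in \eqref{eq:pair} has $L^2(\mu)$ norm at most $C[f]$. The Cauchy--Schwarz inequality proves \eqref{eq:key}.

The adjoint semigroup $P_t^*$ is the conjugate of $P_t$ by the velocity flip. The flip is an isometry for $|\cdot|_\wk$ and maps $\iota f$ to $-\iota f$. So \eqref{eq:jac} also holds for the flow of the adjoint dynamics. For $u_t=P_t^*u$, the chain rule and the invariance of $\mu$ then give
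\begin{align}\label{eq:comm}
[u_t]\le C[u],\qquad\|\nabla_vu_t-P_t^*\nabla_vu\|_\mu\le Ct\,[u].
\end{align}
We have $b=\int_0^h(t-h/2)P_t\Upsilon\,\rmd t$ and $\|\Upsilon\|_\mu=D$. Hence, by \eqref{eq:comm},
\[
\langle\nabla_vu,b\rangle=\int_0^h(t-h/2)\langle P_t^*\nabla_vu,\Upsilon\rangle\,\rmd t
=\int_0^h(t-h/2)\langle u_t,q\rangle\,\rmd t+\mathcal O(h^3D[u]).
\]
The derivative of $t\mapsto\langle u_t,q\rangle=\langle u,P_tq\rangle$ is $\langle u_t,\cL q\rangle$. By \eqref{eq:key} and \eqref{eq:comm}, its modulus is at most $CD[u]$. Since $\int_0^h(t-h/2)\,\rmd t=0$, the remaining integral is at most $Ch^3D[u]$ in modulus.
\end{proof}

\end{document}
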